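# The Price of Confidence in Efficient Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression is possible without any assumption on the covariates. Mourtada, Vaškevičius and Zhivotovskiy [MVZ21] gave an estimator whose excess risk is $O((d\log(n/d)+\log(1/\delta))/n)$ with probability $1-\delta$. Their estimator takes exponential time, and it has remained open whether an efficient algorithm can achieve the same guarantee.

We show that none can, assuming the hardness of sparse learning parity with noise. This holds even for labels in $\{\pm1\}$, and even if the algorithm may output an arbitrary predictor. We also determine what efficiency costs. When the labels are bounded by $1$ and the benchmark linear predictor is bounded by $M$, the best coefficient of $\log(1/\delta)/n$ achievable in polynomial time is $\Theta(M/\log M)$. The upper bound uses a scalar case of the principle, identified in weak-to-strong generalization, that projecting a teacher onto a convex class improves it by at least its misfit.

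## 1 Introduction

A learning algorithm is usually run once, on one sample, so we want it to succeed with overwhelming probability. In many problems this is statistically cheap: lowering the failure probability to $\delta$ adds only $\log(1/\delta)/n$ to the squared error. For estimating the mean of a heavy-tailed vector, the first estimator with this behavior took exponential time [LM19], and efficient ones soon followed [Hop20, CFB19].

For linear regression with arbitrary covariates, the first of these two steps was taken in [MVZ21]. That work shows that the classical efficient estimators, although optimal in expectation, can have constant excess risk with constant probability. It then gives an estimator with the right dependence on $\delta$, which searches over an exponentially large net. This leaves the following question.

> *Can a polynomial-time algorithm compete with the best linear predictor, on every covariate distribution, at an additive cost of $O(\log(1/\delta)/n)$ for confidence $1-\delta$?*

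We answer in the negative, under a standard cryptographic assumption. The obstacle is the size of the benchmark's predictions. Suppose that the labels lie in $[-1,1]$ and that the benchmark predicts in $[-M,M]$. Statistically, $M$ is irrelevant. Computationally, Theorems 1 and 2 give the following rule.

$$\boxed{\ \text{Price of confidence for an efficient learner}\ \asymp\ \frac{M}{\log M}\cdot\frac{\log(1/\delta)}{n}\ }$$

We borrow our terminology from the analysis of weak-to-strong generalization by Charikar, Pabbaraju and Shiragur [CPS24]. They consider a student obtained by projecting a teacher onto a convex class that contains the target. The student's error is at most the teacher's error minus the *misfit*, which is the squared distance between the two. We take the teachers to be the linear predictors, and the convex class to be all functions with values in $[-1,1]$. The student is then the clipped teacher.

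For the upper bound, we observe that error minus misfit is a convex function of the teacher. Selecting a teacher by this quantity is proposed as a heuristic in [CPS24]. Here it can be minimized exactly, over all linear teachers at once. Subtracting the misfit also reduces the influence of an extreme sample from $M^2$ to $M$.

For the lower bound, we show that a highly confident learner is forced to realize the weak-to-strong gain. Suppose that the misfit is concentrated on a rare event. The learner cannot rule out that this event is far rarer still, and that its sample was unlucky. It must therefore compete with the student, although it was only asked to compete with the teacher. We then use the Hamming code to build a teacher that is uncorrelated with the labels, but whose student predicts a cryptographically hidden parity.

The hardness persists if the learner may have any polynomial dependence on the dimension (Theorem 3). Under a second average-case assumption, the coefficient of $\log(1/\delta)/n$ must be almost $\sqrt d$ (Theorem 4).

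## 2 Related Work and Preliminaries

### 2.1 Related Work

Truncated least squares [GKKW02] and the Forster–Warmuth estimator [FW02] have distribution-free guarantees in expectation. The high-probability bound of [MVZ21] assumes only that $\mathbb E[Y^2\mid X]$ is bounded. It is used as a subroutine under weaker moment assumptions in [TLSJ26]. For bounded data, [HZC23] obtain high-probability bounds by online-to-batch conversion. Their efficient least-squares variant multiplies $\log(1/\delta)$ by the square of a bound on the benchmark's predictions. Theorem 1 replaces this $M^2$ by $M/\log M$.

Efficient heavy-tailed regression under moment assumptions on the covariates is studied in [CHK+20]. That work also gives evidence of a computational barrier for median-of-means approaches to covariance estimation. Statistical query lower bounds are known for regression with adversarial corruptions [DKS19]. Our lower bounds concern uncorrupted i.i.d. samples and all polynomial-time learners.

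Several of our ingredients have precedents. The loss that we minimize is the matching loss of the clipping function [HKW99], which for binary labels is the modified Huber loss [Zha04]. Its analysis uses the offset method of [Aud07, LRS15]. Changes of measure are standard in deviation lower bounds [DLLO16], and [GH22] derive computational gaps from the robustness of private estimators that have very high confidence.

Our reductions follow the approach to improper learning in [DLS13, Dan16], and the interpolating polynomial in Theorem 3 is the device used in [Dan16]. The teacher in Theorem 2 uses the character sum behind the Hadamard predicate [ST06].

### 2.2 Preliminaries

Let $P$ be a distribution of $(X,Y)\in\mathbb R^d\times[-1,1]$. The risk of a predictor $f$ is $R_P(f)=\mathbb E_P(f(X)-Y)^2$. We write $\widehat{\mathbb E}$ for the average over $n\ge d$ i.i.d. samples. Logarithms are natural.

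Let $\Pi t=\max(-1,\min(1,t))$ and $\mu(t)=|t-\Pi t|$. A vector $w\in\mathbb R^d$ defines a teacher $t_w(x)=\langle w,x\rangle$ and a student $f_w=\Pi t_w$. Their misfit is $\mathbb E\,\mu(t_w(X))^2$.

A learner receives the sample, a parameter $\delta\in(0,1/2]$ and random coins, and defines a predictor $\hat f$. It is *efficient* if $\hat f(x)$ can be computed from these inputs and $x$ in time polynomial in their length and in $\log(1/\delta)$.

The learner *achieves rate $\varepsilon(d,n,\delta)\ge0$ at range $M$* if the following holds. For every $P$, and every $w$ with $|t_w(X)|\le M$ almost surely,
$$\Pr\big[R_P(\hat f)\le R_P(t_w)+\varepsilon(d,n,\delta)\big]\ge1-\delta .$$
The distribution-free problem is the case $M=\infty$. There, the estimator of [MVZ21] achieves rate $O((d\log(en/d)+\log(1/\delta))/n)$.

A sample of *$k$-sparse learning parity with noise (LPN)* consists of a uniformly random tuple $(i_1,\dots,i_k)$ of distinct indices in $[N]$ and a label.

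- In the *planted* case, a uniform secret $s\in\{\pm1\}^N$ is shared by all samples. The label is $\prod_j s_{i_j}$, flipped independently with probability $1/20$.
- In the *null* case, the labels are independent uniform signs.

We call a testing problem *hard* if no polynomial-time algorithm distinguishes its two cases with advantage at least $1/10$ for all large instance sizes.

**Assumption A (Sparse LPN).** *For all constants $k\ge3$ and $\gamma>0$, $k$-sparse LPN with $N^{k/2-\gamma}$ samples is hard.*

Assumptions of this form go back to [Fei02, Ale03, ABW10]. The threshold $N^{k/2}$ is supported by statistical query and sum-of-squares lower bounds [FPV15, KMOW17].

## 3 Results

We begin with the algorithm. It chooses the teacher with the smallest empirical error minus misfit, and outputs that teacher's student.

**Theorem 1 (Minimizing Error Minus Misfit).** *Let*
$$\hat w\in\operatorname*{argmin}_{w\in\mathbb R^d}\ \widehat{\mathbb E}\big[(t_w(X)-Y)^2-\mu(t_w(X))^2\big].\tag{1}$$
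*The learner that outputs $f_{\hat w}$ is efficient. For every $M\ge2$, it achieves at range $M$ the rate*
$$\frac{212\,d\log(en/d)}{n}+\frac{35M}{\log M}\cdot\frac{\log(2/\delta)}{n}.$$

The learner does not need to know $M$ or $\delta$, and nothing is assumed about the norms of $X$ and $w$. Our main result is that its confidence term is optimal among efficient learners, including the factor $\log M$.

**Theorem 2 (The Price of Confidence).** *Under Assumption A, for all constants $M\ge63$ and $C$, no efficient learner achieves at range $M$ the rate*
$$\frac{C\,d\log^C(en)}{n}+\frac{M}{100\log M}\cdot\frac{\log(1/\delta)}{n}.\tag{2}$$
*This holds even if $X\in\{-1,0,1\}^d$ and $Y\in\{\pm1\}$.*

A learner for range $\infty$ is a learner for every finite range, and $M/\log M$ is unbounded. Hence no efficient learner achieves the rate of [MVZ21], whatever the constant. This answers the question in the introduction. Since the labels are signs, the answer is the same under any moment assumption on $Y$.

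The negative answer needs much less than Assumption A, and it extends to much weaker guarantees.

**Theorem 3 (No Polynomial Rate Is Efficient).** *Suppose that for some $c>0$ and all large constants $k$, $k$-sparse LPN with $N^{ck}$ samples is hard. Then for every integer $C\ge1$, no efficient learner achieves at range $\infty$ the rate*
$$C\left(\frac{d^{\,C}+\log(1/\delta)}{n}\right)^{1/C}.$$

Finally, we let the range grow with the dimension. For $M\ge3$, let $J$ equal $-(M-1)$ with probability $1/M$, and $1$ otherwise. Let $U$ be independent and uniform on $[-1/4,1/4]$. Put $\xi=(J+U)/\varsigma$, where $\varsigma^2=M-1+1/48$, so that $\xi$ has mean $0$ and variance $1$.

In the *sparse direction problem*, null samples are drawn from $\mathcal N(0,I_d)$. Planted samples share a uniformly random unit vector $v$. They are distributed as $\xi$ along $v$, and as an independent standard Gaussian on $v^\perp$. Algorithms for this problem take real inputs.

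**Assumption B (Sparse Direction).** *For all constants $\beta,\gamma>0$ with $\beta+\gamma<1/2$, the sparse direction problem with $M=\lceil d^\beta\rceil$ and $d^{1+\gamma}$ samples is hard.*

This is an instance of non-Gaussian component analysis [DKS17], and a one-sided, noisy variant of the planted sparse vector problem [MW21]. It is less established than Assumption A. Appendix C proves a low-degree lower bound in its support.

**Theorem 4 (A Polynomial Gap).** *Under Assumption B, for all constants $\beta\in(0,1/2)$ and $C$, no efficient learner achieves the rate (2) at range $M=\lceil d^\beta\rceil$ for all large $d$.*

Thus in the distribution-free problem, an efficient learner with a nearly linear dimension term cannot have confidence term $d^{\beta}\log(1/\delta)/n$ for any $\beta<1/2$.

## 4 Main Proof Technique

This section proves Theorems 1 and 2, apart from a uniform convergence lemma given in Appendix A. Theorems 3 and 4 apply the same reduction to other teachers, and are proved in Appendix B.

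### 4.1 Realizing the gain efficiently

Write $\ell(t,y)=(t-y)^2-\mu(t)^2$. Part (a) below is the inequality of [CPS24] for the convex set $[-1,1]$, with its slack made explicit. Part (b) applies it a second time, with a student's prediction in the role of the label.

**Claim 5.** *Let $s,t\in\mathbb R$ and $y\in[-1,1]$.*

*(a) $\ell(t,y)=(\Pi t-y)^2+\zeta(t,y)$, where $0\le\zeta(t,y)\le4\mu(t)$.*

*(b) $\ell(t,y)\ge\ell(s,y)+2(\Pi s-y)(t-s)+(\Pi t-\Pi s)^2$.*

*Proof.* Expanding the square gives $\zeta(t,y)=2(t-\Pi t)(\Pi t-y)$. The two factors never have opposite signs, and $|\Pi t-y|\le2$. This proves (a).

The derivative of $\ell$ in $t$ is $2(\Pi t-y)$. Changing $y$ changes $\ell$ by an affine function of $t$. Therefore the remainder
$$\ell(t,y)-\ell(s,y)-2(\Pi s-y)(t-s)$$
does not depend on $y$. At $y=\Pi s$ it equals $\ell(t,\Pi s)$, which is at least $(\Pi t-\Pi s)^2$ by (a). ∎

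*Proof of Theorem 1.* We have
$$\ell(t,y)=y^2-2ty+\min_{v\in\mathbb R}\{(t-v)^2+2|v|\}.$$
So (1) is a convex quadratic program, and it is bounded below by Claim 5(a). Its minimum is attained, and for rational data a minimizer can be found in polynomial time [KTK80].

Fix $w$ with $|t_w(X)|\le M$ almost surely. Abbreviate $f=f_w$, $\hat f=f_{\hat w}$, $\zeta=\zeta(t_w(X),Y)$ and $\mu=\mu(t_w(X))$.

Optimality of $\hat w$ gives $\widehat{\mathbb E}[(\hat f(X)-Y)X]=0$. Average Claim 5(b) over the sample, with $s=t_{\hat w}(X)$ and $t=t_w(X)$. The linear term vanishes. Applying Claim 5(a) to both sides then gives
$$\widehat{\mathbb E}(\hat f-Y)^2+\widehat{\mathbb E}(\hat f-f)^2\le\widehat{\mathbb E}(f-Y)^2+\widehat{\mathbb E}\zeta.\tag{3}$$

By Lemma 9 in Appendix A, with probability at least $1-\delta/2$,
$$R_P(\hat f)-R_P(f)\le\widehat{\mathbb E}(\hat f-Y)^2-\widehat{\mathbb E}(f-Y)^2+\widehat{\mathbb E}(\hat f-f)^2+\Delta,$$
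where $\Delta=(212\,d\log(en/d)+50\log(2/\delta))/n$. By (3), the right-hand side is at most $\widehat{\mathbb E}\zeta+\Delta$.

Claim 5(a) also gives the student's gain over the teacher: $R_P(t_w)-R_P(f)=\mathbb E\mu^2+\mathbb E\zeta$. Hence
$$R_P(\hat f)-R_P(t_w)\le\big(\widehat{\mathbb E}\zeta-\mathbb E\zeta-\mathbb E\mu^2\big)+\Delta.\tag{4}$$

It remains to show that the misfit absorbs the fluctuation of $\zeta$. Let $\lambda=\log M/(16M)$. We use $e^x-1-x\le x^2e^x/2$ for $x\ge0$, together with $0\le\zeta\le4\mu\le4M$:
$$\log\mathbb E\,e^{\lambda(\zeta-\mathbb E\zeta)}\le\mathbb E\big[e^{\lambda\zeta}-1-\lambda\zeta\big]\le8\lambda^2e^{4\lambda M}\,\mathbb E\mu^2\le\lambda\,\mathbb E\mu^2.$$
The last step holds because $8\lambda e^{4\lambda M}=\log M/(2M^{3/4})\le1$.

By independence and Markov's inequality, the bracket in (4) is at most $\log(2/\delta)/(\lambda n)$ with probability at least $1-\delta/2$. Since $M/\log M\ge e$, we have $50+16M/\log M\le35M/\log M$. A union bound completes the proof. ∎

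### 4.2 Confidence forces the gain

The next lemma holds for every learner, efficient or not.

**Lemma 6.** *Suppose that a learner achieves rate $\varepsilon$ at a finite range $M\ge1$. Let $Q$ be a distribution under which $|t_w(X)|\le M$, and let $B$ be an event with $Q(B)\le\eta<1$. Run the learner on $n$ samples from $Q$, with $\delta\le(M+1)^{-5\eta n}$. Then with probability at least $1-2e^{-\eta n/3}$,*
$$R_Q(\Pi\hat f)\le\mathbb E_Q\big[(t_w(X)-Y)^2\mathbf 1_{B^c}\big]+5\eta+\varepsilon(d,n,\delta).\tag{5}$$

If $B$ is the event on which teacher and student differ, then the first term in (5) is at most the student's risk $R_Q(f_w)$. This can be far below the risk of every linear predictor.

*Proof.* Let $\rho=(M+1)^{-2}$, and define $P$ by
$$\frac{dP}{dQ}=\frac{\mathbf 1_{B^c}+\rho\,\mathbf 1_B}{Z},\qquad Z=Q(B^c)+\rho\,Q(B)\le1.$$
The teacher has range $M$ under $P$ as well. Let $F$ be the set of samples and coins for which $R_P(\hat f)>R_P(t_w)+\varepsilon$. When the samples come from $P$, this set has probability at most $\delta$.

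Let $K$ be the number of sample points in $B$. Then $dQ^n/dP^n=Z^n\rho^{-K}\le(M+1)^{2K}$. Under $Q$, the Chernoff bound gives $\Pr[K>2\eta n]\le e^{-\eta n/3}$. So when the samples come from $Q$, the probability of $F$ is at most
$$e^{-\eta n/3}+(M+1)^{4\eta n}\delta\le2e^{-\eta n/3}.$$

Clipping never increases the loss, and a clipped prediction has loss at most $4$. Thus, outside $F$,
$$R_Q(\Pi\hat f)\le Z\,R_P(\hat f)+4\eta\le Z\,R_P(t_w)+\varepsilon+4\eta.$$
Finally, $\rho(t_w(X)-Y)^2\le1$, so $Z\,R_P(t_w)\le\mathbb E_Q[(t_w(X)-Y)^2\mathbf 1_{B^c}]+\eta$. ∎

Only the analysis refers to $P$. The learner itself is run on $Q$, so we can use it without knowing $w$ or $B$.

**The prediction test.** The input is $n+1$ samples with labels in $\{\pm1\}$, and parameters $M$ and $\eta$. Let $\delta$ be the largest power of $1/2$ that is at most $(M+1)^{-5\eta n}$, so that
$$\log(1/\delta)\le5\eta n\log(M+1)+1.\tag{6}$$
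Train the learner on the first $n$ samples. Given the last sample $(X,Y)$, accept with probability $(1+Y\,\Pi\hat f(X))/2$.

**Claim 7.** *If the labels are uniform and independent of the covariates, the test accepts with probability $1/2$. If instead the samples come from a distribution $Q$ as in Lemma 6, with*
$$\mathbb E_Q\big[(t_w(X)-Y)^2\mathbf 1_{B^c}\big]\le\tfrac15,\qquad\eta\le\tfrac1{50},\qquad\varepsilon(d,n,\delta)\le\tfrac15,$$
*then it accepts with probability at least $\frac58(1-2e^{-\eta n/3})$.*

*Proof.* In the first case, $Y$ is independent of $\Pi\hat f(X)$. In the second case, (5) gives $R_Q(\Pi\hat f)\le1/2$. Since $R_Q(\Pi\hat f)\ge1-2\,\mathbb E_Q[Y\,\Pi\hat f(X)]$, the correlation $\mathbb E_Q[Y\,\Pi\hat f(X)]$ is then at least $1/4$. ∎

### 4.3 A gain that is hard to realize

For $z\in\{\pm1\}^k$ and $T\subseteq[k]$, write $z_T=\prod_{j\in T}z_j$, and let $\chi(z)=z_{[k]}$ be the parity. We need a teacher of degree below $k/2$ whose student is close to $\chi$.

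**Claim 8.** *Let $k=2^r-1$ with $r\ge2$. There is a polynomial $p$, consisting of $k$ monomials of degree $(k-1)/2$, that equals $-k\chi$ on a $1/(k+1)$ fraction of $\{\pm1\}^k$ and equals $\chi$ elsewhere.*

*Proof.* Index the coordinates by the nonzero vectors $u\in\mathbb F_2^r$. For each nonzero $a\in\mathbb F_2^r$, let $T_a=\{u\ne0:a\cdot u=0\}$. This set has size $2^{r-1}-1=(k-1)/2$. Define
$$p(z)=-\sum_{a\ne0}z_{T_a}.$$

Let $\sigma(z)=\sum_{u:\,z_u=-1}u\in\mathbb F_2^r$ be the Hamming syndrome of $z$. Then
$$\chi(z)\,z_{T_a}=\prod_{u:\,a\cdot u=1}z_u=(-1)^{a\cdot\sigma(z)}.$$
The sum of these signs over $a\neq0$ is $k$ if $\sigma(z)=0$, and $-1$ otherwise. For uniform $z$, the syndrome is uniform on $\mathbb F_2^r$, so it vanishes with probability $1/(k+1)$. ∎

This teacher has zero correlation with $\chi$, while its student agrees with $\chi$ on all but a $1/(k+1)$ fraction of the cube.

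**Encoding polynomials as linear teachers.** Fix a family $\mathcal T$ of subsets of $[k]$. Given a sparse LPN sample with indices $(i_1,\dots,i_k)$ and label $y$, draw a uniform $b\in\{\pm1\}^k$ and form $(X,Y)$ as follows.

- The label is $Y=y\,\chi(b)$.
- The vector $X$ has one block for each $T\in\mathcal T$, with coordinates indexed by $[N]^T$. The only nonzero entry of this block is $b_T$, at position $(i_j)_{j\in T}$.

The dimension is $d=\sum_{T\in\mathcal T}N^{|T|}$. In the null case, $Y$ is uniform and independent of $X$.

In the planted case, condition on the secret $s$. The encoded samples are then i.i.d. from some distribution $Q_s$. The vector $z$ with entries $z_j=b_js_{i_j}$ is uniform, and $Y$ is $\chi(z)$ flipped with probability $1/20$.

Given a polynomial $p(z)=\sum_{T\in\mathcal T}c_Tz_T$, let $w$ have entry $c_T\prod_{j\in T}s_{a_j}$ at position $(a_j)_{j\in T}$ of block $T$. Then $t_w(X)=p(z)$. In particular, if $p(z)=\chi(z)$ outside an event $B$, then
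$$\mathbb E_{Q_s}\big[(t_w(X)-Y)^2\mathbf 1_{B^c}\big]\le4\cdot\tfrac1{20}=\tfrac15.\tag{7}$$

*Proof of Theorem 2.* Suppose that an efficient learner achieves (2) at range $M$. Let $k+1$ be the largest power of two that is at most $M+1$. Then $63\le k\le M$, so the learner achieves the same rate at range $k$. Moreover,
$$\frac{k+1}{\log(k+1)}\ge\frac{M+1}{2\log(M+1)}\ge\frac{M}{2\log M}.\tag{8}$$

Take $n+1=\lfloor N^{k/2-1/4}\rfloor$ samples of $k$-sparse LPN, and encode them using the monomials of Claim 8. The dimension is $d=kN^{k/2-1/2}$. Run the prediction test with range $k$ and $\eta=1/(k+1)$. Since $k$ is constant, this takes time polynomial in $N$.

In the null case, the test accepts with probability $1/2$.

In the planted case, fix any secret. The teacher from Claim 8 has range $k$. The event $B=\{|t_w(X)|>1\}$ has probability $\eta\le1/50$, and (7) holds. By (6) and (8), the learner's rate is at most
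$$\frac{C\,d\log^C(en)}{n}+\frac{M}{100\log M}\left(\frac{5\log(k+1)}{k+1}+\frac1n\right)\le\frac1{10}+o(1)$$
as $N\to\infty$. By Claim 7, the test accepts with probability at least $5/8-o(1)$.

The advantage exceeds $1/10$ for all large $N$, which contradicts Assumption A. ∎

## 5 Conclusion

Under sparse LPN, distribution-free linear regression has a gap between statistics and computation that is caused by the demand for high confidence alone. A confident learner must realize the gain from clipping a linear teacher. Minimizing error minus misfit does so at a price of order $M/\log M$, and no efficient learner does better by more than a constant factor.

The results have limitations. The lower bounds rest on average-case assumptions, as is usual for improper learning. They also concern very small failure probabilities: $\log(1/\delta)$ is linear in $n$ in Theorems 2 and 3, and can be taken to be $d^{1/2+\tau}$, for any $\tau>0$, in Theorem 4. Theorem 1 assumes bounded labels. Finally, at range $\infty$ we do not determine the best efficient coefficient of $\log(1/\delta)/n$. Theorem 4 and the remark in Appendix A place it between roughly $\sqrt d$ and $d$.

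## A Uniform Convergence for Students

**Lemma 9 (Uniform Convergence).** *Fix $f:\mathbb R^d\to[-1,1]$. For a predictor $h$, put $g_h=(h-Y)^2-(f-Y)^2$ and $v_h=(h-f)^2$. With probability at least $1-\delta/2$, every student $h=f_w$ satisfies*
$$\mathbb Eg_h\le\widehat{\mathbb E}g_h+\widehat{\mathbb E}v_h+\frac{212\,d\log(en/d)+50\log(2/\delta)}{n}.$$

*Proof.* Let $K=\lceil n/d\rceil$, and let $\mathcal H$ be the class of rounded students $\lfloor Kf_w\rfloor/K$. Rounding changes each of $g_h$ and $v_h$ by at most $4/K$ pointwise. Passing to $\mathcal H$ therefore costs at most $12d/n$.

On any $2n$ points, the values of a rounded student are determined by the $4nK$ comparisons $\langle w,x_i\rangle\ge j/K$, for $-K<j\le K$. As $w$ varies, these comparisons form a class of VC dimension at most $d$. By Sauer's lemma, $\mathcal H$ has at most $\mathcal N=(4enK/d)^d$ restrictions to the points. Since $K\le2n/d$, we have $\log\mathcal N\le4d\log(en/d)$.

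Let $u_h=g_h+v_h/2$. Then $|u_h|\le5|h-f|$, and
$$S:=\sup_{h\in\mathcal H}\big[(\mathbb E-\widehat{\mathbb E})g_h-\widehat{\mathbb E}v_h\big]=\sup_{h\in\mathcal H}\big[(\mathbb E-\widehat{\mathbb E})u_h-\tfrac12(\mathbb E+\widehat{\mathbb E})v_h\big].$$

Write $Z_i$ for the samples, $Z_i'$ for an independent copy, and $\sigma_i$ for independent uniform signs. Let $\lambda=1/50$. By Jensen's inequality and the symmetry between $Z_i$ and $Z_i'$,
$$\mathbb E\,e^{\lambda nS}\le\mathbb E\sup_{h\in\mathcal H}\exp\Big(\lambda\sum_i\Big[\sigma_i\big(u_h(Z_i')-u_h(Z_i)\big)-\tfrac12\big(v_h(Z_i)+v_h(Z_i')\big)\Big]\Big).$$

Condition on both samples, and bound the supremum by a sum over the restrictions. We have
$$(u_h(Z_i')-u_h(Z_i))^2\le50\big(v_h(Z_i)+v_h(Z_i')\big).$$
Since $\cosh x\le e^{x^2/2}$ and $25\lambda^2=\lambda/2$, each term of the sum has expectation at most $1$ over the signs. Hence $\mathbb E\,e^{\lambda nS}\le\mathcal N$.

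By Markov's inequality, $S\le50(\log\mathcal N+\log(2/\delta))/n$ with probability at least $1-\delta/2$. Adding the rounding cost proves the lemma. ∎

**Remark (unbounded range).** At range $\infty$, the rate $O(d\log(en/d)\log(1/\delta)/n)$ is achievable efficiently.

Take any teacher of finite risk. Since $\operatorname{Var}\zeta\le16\,\mathbb E\mu^2$, Chebyshev's inequality shows that the bracket in (4) exceeds $16/n$ with probability at most
$$\frac{16\,\mathbb E\mu^2}{n(\mathbb E\mu^2+16/n)^2}\le\frac14.$$
So the learner (1) has excess risk $O(d\log(en/d)/n)$ with probability at least $1/2$.

Run it on $m=\lceil\log_2(2/\delta)\rceil$ disjoint blocks from half of the sample. On the other half, combine the results with the star algorithm of [Aud07]. For $m$ predictors and labels in $[-1,1]$, that algorithm is efficient, and with probability $1-\delta/2$ its risk exceeds that of the best predictor by $O(\log(m/\delta)/n)$. If the blocks would have fewer than $d$ points, predicting $0$ already achieves the stated rate.

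## B Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $k$ be a large constant, and let $j(z)$ be the number of entries of $z\in\{\pm1\}^k$ that equal $-1$. Let $W$ be the set of integers within $\sqrt{k\log k}$ of $k/2$. Write $|W|=D+1$, so that $D\le2\sqrt{k\log k}$. By Hoeffding's inequality, a uniform $z$ has $j(z)\notin W$ with probability at most $\eta=2/k^2$.

Let $q$ be the polynomial of degree at most $D$ with $q(j)=(-1)^j$ on $W$. By Lagrange's formula, $|q|\le M:=(D+1)k^D$ on $[0,k]$. The function $p(z)=q(j(z))$ is a multilinear polynomial of degree at most $D$, and it equals $\chi(z)$ whenever $j(z)\in W$.

As $k\to\infty$, we have $\eta\log(M+1)\to0$ and $D/k\to0$. Fix $k$ so large that the hypothesis of the theorem applies and
$$\eta\le\tfrac1{50},\qquad C\big(6\eta\log(M+1)\big)^{1/C}\le\tfrac15,\qquad CD+2\le ck.$$

Let $n=N^{CD+1}$. Encode $n+1\le N^{ck}$ samples of $k$-sparse LPN, using all sets $T$ of size at most $D$. Then $d\le2^kN^D$, so $d^{\,C}/n\to0$. Run the prediction test with parameters $M$ and $\eta$. By (6), the learner's rate is at most $1/5$ for all large $N$.

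In the planted case, $z$ is determined by the secret and the singleton blocks of $X$. So for each secret, $B=\{j(z)\notin W\}$ is an event in $X$. It has probability at most $\eta$, and (7) holds. By Claim 7, the test has advantage at least $1/8-o(1)$, which contradicts the hypothesis. ∎

*Proof of Theorem 4.* Fix $\gamma\in(0,1/2-\beta)$, and take $n+1=\lfloor d^{1+\gamma}\rfloor$ samples of the sparse direction problem. For each sample $G$, draw a uniform sign $Y$ and set $X=YG$. Run the prediction test with range $M=\lceil d^\beta\rceil$ and $\eta=1/M$.

In the null case, $X$ is independent of $Y$, because the Gaussian distribution is symmetric.

In the planted case, condition on $v$ and let $w=\varsigma v$. Then $t_w(X)=Y(J+U)$, so $|t_w(X)|\le M$. The event $B=\{Yt_w(X)<0\}$ has probability $\eta$. Outside $B$, we have $(t_w(X)-Y)^2=U^2\le1/16$. By (6), the rate (2) is at most
$$\frac{\log(M+1)}{20\log M}+o(1)\le\frac15$$
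for large $d$. Also $\eta\to0$ and $\eta n\to\infty$. By Claim 7, the test has advantage at least $1/8-o(1)$, which contradicts Assumption B. ∎

## C Evidence for Assumption B

Let $L$ be the likelihood ratio of the planted case to the null case for $n$ samples. Let $L^{\le D}$ be its orthogonal projection, in $L^2$ of the null distribution, onto polynomials of degree at most $D$. If $\|L^{\le D}\|^2=1+o(1)$, then the two means of any such polynomial differ by a vanishing fraction of its null standard deviation.

**Proposition 10.** *Let $M=\lceil d^\beta\rceil$ and $n=\lfloor d^{1+\gamma}\rfloor$, where $\beta,\gamma>0$ and $\tau=1/2-\beta-\gamma>0$. If $D\le d^{\tau/5}$, then $\|L^{\le D}\|^2=1+o(1)$.*

*Proof.* Let $h_j$ be the orthonormal Hermite polynomials, and put $c_j=\mathbb E\,h_j(\xi)$. Then $c_0=1$ and $c_1=c_2=0$. Given $v$, the likelihood ratio of one sample $G$ is $\sum_jc_jh_j(\langle v,G\rangle)$. Under the null distribution,
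$$\mathbb E\big[h_j(\langle v,G\rangle)\,h_{j'}(\langle v',G\rangle)\big]=\mathbf 1_{j=j'}\langle v,v'\rangle^j.$$
Therefore, for independent uniform unit vectors $v$ and $v'$,
$$\|L^{\le D}\|^2=\sum_{m=0}^D\mathbb E\langle v,v'\rangle^m\sum_{\alpha\in\mathbb N^n,\ |\alpha|=m}\ \prod_{i=1}^nc_{\alpha_i}^2.\tag{9}$$

For a standard Gaussian $g$, we have $\sqrt{j!}\,h_j(x)=\mathbb E(x+\mathrm ig)^j$. Hence $|h_j(x)|\le(|x|+\sqrt j)^j$. Also $|\xi|\le\sqrt{2M}$ always, and $|\xi|\le1$ except with probability $1/M$. For $3\le j\le D$, it follows that
$$|c_j|\le2(2\sqrt j)^jM^{j/2-1},\qquad\text{and so}\qquad c_j^2\le(8D)^jM^{j-2}.$$

For $m\geq1$, a nonzero term of the inner sum in (9) has $s\le m/3$ nonzero indices. For each $s$, there are at most $n^s\binom{m-1}{s-1}$ such terms. Since $n\ge M^2$ for large $d$, the inner sum is at most
$$(8DM)^m\,2^m\,(n/M^2)^{m/3}=\big(16D(nM)^{1/3}\big)^m.$$

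Finally, $0\le\mathbb E\langle v,v'\rangle^m\le(m/d)^{m/2}$. Thus
$$\|L^{\le D}\|^2\le1+\sum_{m\ge3}\Big(16D^{3/2}(nM)^{1/3}d^{-1/2}\Big)^m.$$
The ratio of this geometric series is $O(d^{3\tau/10-\tau/3})=o(1)$. ∎
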